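# A Cube-Root Law for Observing a Diffusion with Few Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unitary dynamics, the random measurements needed to recover a sparse initial state can be spread over time with no loss of stability. We determine the loss for a diffusion. Consider the discrete heat equation, with a small fixed time step, on a large grid of $N$ sites in fixed dimension. Suppose that $M$ measurements are taken per step, that the sparsity level satisfies $S\ge\log N$, and that $H=S\log(eN/S)/M\ge1$. We prove that for all normalized sensors, even over an infinite horizon, every decoder has worst-case noise amplification at least exponential in $S/M+H^{1/3}$. Independent Gaussian sensors with an optimal decoder attain this exponent, up to a constant factor, within $O(H)$ steps. If one Gaussian matrix with $M\ge2S$ rows is reused at every step, the sharp exponent for large $H$ and long horizons is instead $(H\log H)^{1/3}$. For damped scaled unitary dynamics, the optimal exponent is $S/M+H^{1/2}$.

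## I. Introduction

This paper asks how stably a sparse initial state of a diffusion can be recovered when no single time step supplies enough measurements.

### A. Noise Burdens in Sparse Observability

Consider the system
$$x_k=Ax_{k-1},\qquad y_k=C_kx_k,$$
with $x_k\in\mathbb R^N$ and $C_k\in\mathbb R^{M\times N}$. For $K\le\infty$, the observability matrix $\mathcal O_K$ stacks the blocks $C_kA^k$, $0\le k<K$. Unmarked norms are Euclidean or spectral.

**Definition 1.** The *noise amplification* at sparsity level $S$ is
$$\kappa_K:=\sup\{\|x\|/\|\mathcal O_Kx\| : x\ne0\text{ is }S\text{-sparse}\}.$$

For even $S$, suppose that an $S/2$-sparse state is observed with noise of norm at most $\varepsilon$. The best possible worst-case error then lies between $\kappa_K\varepsilon$ and $2\kappa_K\varepsilon$. For the upper bound, return any $S/2$-sparse state consistent with the data. For the lower bound, write a nearly extremal $x$ as a difference of two such states.

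The quantity $\kappa_K$ is nonincreasing in $K$. A lower bound on $\kappa_\infty$ applies to every set of observation times.

### B. Compressive Sensing and Randomized Measurements

Call an $M\times N$ matrix *Gaussian* if its entries are independent $\mathcal N(0,1/M)$ variables. Put
$$\ell:=\log(eN/S),\qquad H:=S\ell/M.$$
A Gaussian matrix has the Restricted Isometry Property (RIP) with high probability once $M$ is a large multiple of $S\ell$ [3]. Thus $H$ is the factor by which a single time step falls short.

Sanandaji, Wakin and Vincent [1], extending [2], showed that for unitary $A$ and independent Gaussian $C_k$, the scaled matrix $\mathcal O_K$ has the RIP after $K=O(H)$ steps. They also treated scaled unitary and certain symmetric matrices. Their case study is a diffusion, to which, as they note, their RIP theory does not directly apply. Their simulations suggest that slightly spreading the measurements over time is harmless when the sensors are redrawn at each step.

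### C. Observing a Diffusion with Few Sensors

We study their diffusion model. Let $F=F_1+\dots+F_d$ be the graph Laplacian of the grid $\{1,\dots,n\}^d$, where $N=n^d$ and $F_i$ acts in direction $i$. Set
$$A=I-\tau F,\qquad 0<\tau<1/(4d).\tag{1}$$
The spectrum of $A$ lies in $[1-4d\tau,1]$. The recovery experiments in [1] use $d=2$ and $\tau=0.1$.

The cube root has a simple origin. A finite difference of order $j$ occupies $O(j)$ sites and fades to size $e^{-j}$ within $O(j)$ steps. At that precision, the sensors collect $O(Mj^2)$ bits. The locations of $S/j$ such differences carry about $S\ell/j$ bits. These amounts balance at $j\approx H^{1/3}$.

The main work is to show that no sparse state does worse against independent sensors. Against identical sensors, some states do worse: finite differences of many different orders can cancel one another's outputs in a cascade.

Section II states the results, Section III proves the upper bounds, and Section IV works out two examples. The lower bounds are proved in the Appendix.

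### D. Related Work

Dai and Yüksel [4] treat noiseless sparse observability. Joseph and Murthy [5] strengthen [1], giving sufficient conditions for the RIP with a general state matrix. Sampling guarantees for graph diffusions, in terms of coherence or sparse condition numbers, appear in [6] and [7]. The closest work in technique is that of Aldroubi et al. [8], who use the Turán–Nazarov inequality to bound the conditioning of space-time samples of a bandlimited heat flow. To our knowledge, the order of $\log\kappa_\infty$ for (1) with $H\to\infty$ was not known for either Gaussian model, nor for optimally designed sensors.

We borrow several ideas. The packing argument is of the kind used by Do Ba et al. [9]. Sorting vectors by structure, and balancing the size of a net against a small-ball probability, follows Rudelson and Vershynin [10]. The greedy step in Appendix B is modeled on the encoder of Venkataramanan, Sarkar and Tatikonda [11]. Lemma 6 is an elementary form of the known low numerical rank of positive Hankel matrices [12].

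## II. Noise Amplification and the Observability Matrix

Throughout, $c$ and $L$ denote small and large positive constants. They depend only on $d$ and $\tau$ and may change between occurrences. We assume
$$N\ge L,\qquad \log N\le S\le N,\qquad H\ge1.\tag{2}$$
In particular, $\ell\le\log N\le S$. Define
$$R:=S/M+H^{1/3},\qquad R_*:=(H\log(eH))^{1/3}.$$

Because $\kappa_K$ scales inversely with the sensor gain, a lower bound requires a normalization. We use
$$\|C_k\|_F^2\le2N(k+1)\quad\text{for all }k\ge0.\tag{3}$$
Matrices with unit columns satisfy (3). By the chi-squared tail bound, Gaussian matrices, whether independent or identical, satisfy it with probability at least $1-Le^{-cN}$.

**Theorem 1.** Assume (1) and (2). For every sequence $(C_k)$ satisfying (3),
$$\kappa_\infty\ge c\,e^{cR}.$$

**Proof** See Appendix A. ∎

Bounded noise amplification therefore requires $M\ge cS\log(eN/S)$ measurements *per step*. The next result shows that the exponent is sharp.

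**Theorem 2.** Assume (1) and (2), and let the $C_k$ be independent Gaussian matrices. If $K\ge LH$, then with probability at least $1-2e^{-S}$,
$$\kappa_K\le e^{LR}.$$

**Proof** See Section III-C. ∎

Thus $O(S\ell)$ random measurements match the best infinite design, up to the constant in the exponent. Reusing a single Gaussian matrix changes the order of the exponent.

**Theorem 3.** Assume (1), (2) and $M\ge2S$. Let $C_k=C$ for all $k$, where $C$ is Gaussian.

(a) If $K\ge e^{LR_*}$, then $\kappa_K\le e^{LR_*}$ with probability at least $1-2e^{-S}$.

(b) With probability at least $1-Le^{-cR_*}$, we have $\kappa_\infty\ge e^{cR_*}$.

**Proof** See Section III-D for (a) and Appendix B for (b). ∎

The same methods apply to the damped scaled unitary systems of [1, Theorem 1].

**Theorem 4.** Replace (1) by $A=aU$, where $U$ is real unitary and $0<|a|<1$. Then Theorems 1 and 2 hold with $R$ replaced by $S/M+H^{1/2}$ and with constants depending only on $a$.

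**Proof** See Appendix C. ∎

The upper bounds concern the optimal decoder. We make no claim that an efficient algorithm attains them. We also do not determine whether a specially designed constant matrix $C$ can avoid the logarithm in Theorem 3.

## III. Small-Ball Inequalities and the Observability Matrix

We bound the probability that a fixed state produces a very small output and then pass to a net. The following standard estimate controls the approximation error.

**Lemma 1.** Let $C$ be Gaussian, let $B$ be a fixed matrix with $\|B\|\le1$, and let $u\ge1$. With probability at least $1-e^{-u^2S\ell}$, every $2S$-sparse $x$ satisfies $\|CBx\|\le5u\sqrt H\|x\|$.

**Proof** On a fixed subspace of dimension at most $2S$, the norm of $C$ exceeds $1+\sqrt{2S/M}+v/\sqrt M$ with probability at most $e^{-v^2/2}$ [13]. Take $v^2=6u^2S\ell$ and sum over at most $e^{2S\ell}$ supports. ∎

### A. Clusters and Their Spectra

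Fix a horizon $K$. Link two sites if their grid distance is at most $2K$. The *clusters* of $x$ are the connected components of its support under this relation. If $p$ is a polynomial of degree at most $K$, then $p(A)$ maps the parts of $x$ on distinct clusters to vectors with disjoint supports.

Below, integrals in $\xi$ are over $[-\pi,\pi]^d$ with normalized Lebesgue measure, and
$$\lambda(\xi):=1-4\tau\sum_{i=1}^d\sin^2(\xi_i/2).$$

**Lemma 2.** Let $x$ be a unit vector whose clusters each have at most $j$ sites, and suppose $n>4jK$. There is a probability density $\omega\le2^dj$ such that
$$\|p(A)x\|^2=\int|p(\lambda)|^2\omega\qquad(\deg p\le K)$$
and, for every bounded probability density $\rho$,
$$\int\rho\log_+(1/\omega)\le Lj\log(e\|\rho\|_\infty).\tag{4}$$

**Proof** First suppose that $x$ has one cluster. Its $K$-neighborhood has diameter at most $2jK$, so it cannot meet two opposite faces of the grid. After flipping coordinates, it misses every face $v_i=n$.

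Extend $x$ by zero to the positive orthant, and then to $\tilde x$ on $\mathbb Z^d$ by the even reflections $v_i\mapsto1-v_i$. Up to time $K$, this extension intertwines $A$ with the convolution operator of symbol $\lambda$. Put $\omega=|\widehat{\tilde x}|^2/\|\tilde x\|^2$. Parseval's identity gives the formula for $\|p(A)x\|^2$. Since $\tilde x$ is $2^dj$-sparse, Cauchy–Schwarz gives $\omega\le2^dj$.

Nazarov's inequality [14] states that a sum $f$ of $s$ complex exponentials with real frequencies satisfies
$$\sup_{\mathcal I}|f|\le(L|\mathcal I|/|E|)^{s-1}\sup_E|f|$$
for every interval $\mathcal I$ and every $E\subset\mathcal I$ of positive length. We apply it along a ray, as in [15].

Choose $\xi_0$ with $\omega(\xi_0)\ge1$, and let $E=\{\omega\le u^{-2^{d+1}j}\}$ for $u>0$. By polar coordinates, some ray from $\xi_0$ meets $E$ in length at least $c|E|$. If $|E|>0$, Nazarov's inequality gives $1\le(L/(u|E|))^{2^{d+1}j}$. Hence $|E|\le L/u$. Integrating this tail bound yields
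$$\int\omega^{-c_1/j}\le L,\qquad c_1=2^{-d-2}.\tag{5}$$

For several clusters, average their densities with weights equal to their squared norms. The formula for $\|p(A)x\|^2$ persists by disjointness of supports, and (5) persists by convexity. Finally, Jensen's inequality bounds the left side of (4) by
$$\frac j{c_1}\log\int\rho\,(1+\omega^{-c_1/j})\le Lj\log(e\|\rho\|_\infty).\qquad∎$$

### B. Filtered Measurements and Nets

We use maps $\Phi:\mathbb R^N\to\mathbb R^{Mm}$ that can be computed from the observations. Each has a deterministic *gain* $\gamma(x)$.

For independent sensors and $m\le K$, take
$$\Phi=m^{-1/2}\mathcal O_m,\qquad\gamma(x)=\|A^mx\|.$$

For identical sensors, choose a *filter bank*, meaning real polynomials $f_0,\dots,f_{m-1}$ of degree less than $K$ that are bounded by $1$ in absolute value on $[0,1]$. Take
$$\Phi x=m^{-1/2}\big(Cf_l(A)x\big)_{l<m},\qquad\gamma(x)=\Big(\det\big[\langle f_l(A)x,f_{l'}(A)x\rangle\big]\Big)^{1/(2m)}.$$
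If every $f_l$ has a coefficient vector of norm at most $W$, then $\|\Phi x\|\le W\|\mathcal O_Kx\|$ by Cauchy–Schwarz.

In both cases $\gamma$ is homogeneous. It does not increase when clusters are deleted, because Gram matrices add over clusters.

Write $D=Mm$. The Gaussian vector $\Phi x$ has density at most $(2\pi\gamma(x)^2/D)^{-D/2}$, and a ball of radius $\epsilon$ in $\mathbb R^D$ has volume at most $(2\pi e\epsilon^2/D)^{D/2}$. Therefore
$$\mathbf P\{\|\Phi x\|\le\epsilon\}\le(2\epsilon/\gamma(x))^{Mm}.\tag{6}$$

Call $\Phi$ *bounded* if $\|\Phi x\|\le10\sqrt H\|x\|$ for all $2S$-sparse $x$. By Lemma 1, this fails with probability at most $me^{-4S\ell}$.

**Lemma 3.** Let $0<t\le1$, $g>0$ and $0\le q\le S$. Let $\mathcal X$ consist of the $S$-sparse unit vectors that satisfy $\gamma(x)\ge te^{g/2}$ and have norm at most $t$ outside some $q$ or fewer of their clusters. The probability that $\Phi$ is bounded and $\|\Phi x\|<t$ for some $x\in\mathcal X$ is at most
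$$e^{q\ell}(eK)^{LS}\,t^{-S}\big(100\sqrt H\,e^{-g/2}\big)^{Mm}.\tag{7}$$
In particular, for a suitable constant $L_1$, it is at most $e^{-Mmg/8}$ whenever
$$g\ge L_1\log(eH)\quad\text{and}\quad Mmg\ge L_1\big(q\ell+S\log(eK/t)\big).\tag{8}$$

**Proof** Encode a support with at most $q$ clusters by one root per cluster and depth-first traversals of spanning trees. There are at most $(eN/q)^q\le e^{q\ell+S}$ choices of roots. The traversals take at most $2S$ steps, each with at most $(4K+1)^d$ options.

The unit ball on each support has a $t$-net of size at most $(3/t)^S$. So $\mathcal X$ is covered by at most $e^{q\ell}(eK)^{LS}t^{-S}$ balls of radius $2t$. Choose a point of $\mathcal X$ in each ball that meets it.

If $\Phi$ is bounded and $\|\Phi x\|<t$, then some chosen point $x'$ satisfies $\|\Phi x'\|\le t+40\sqrt Ht\le50\sqrt Ht$. Apply (6) and a union bound. ∎

We apply Lemma 3 at a cluster size that depends on the state. Fix an integer $J\ge0$ and an $S$-sparse unit vector $x$. For each *level* $0\le i\le J$, let $x^{(i)}$ be the part of $x$ on clusters with fewer than $2^i$ sites, and let $q_i$ count the remaining clusters. Put $x^{(J+1)}=x$. Then
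$$q_i\le S2^{-i},\qquad\sum_i2^iq_i\le2S.\tag{9}$$

Given positive numbers $g_0,\dots,g_J$, put $t_i=e^{-(g_i+\dots+g_J)}$ and $t_{J+1}=1$. Suppose that the maps $\Phi_i$ have gains satisfying
$$\gamma_i(x^{(i+1)})\ge e^{-g_i/2}\|x^{(i+1)}\|\qquad(0\le i\le J).\tag{10}$$
Take the largest $i\le J$ with $\|x^{(i)}\|\le t_i$, which exists because $x^{(0)}=0$. Then $\|x^{(i+1)}\|\ge t_{i+1}$, so $\gamma_i(x)\ge t_ie^{g_i/2}$. Consequently,
$$x\text{ belongs to the set }\mathcal X\text{ defined by }(\Phi_i,t_i,g_i,q_i)\text{ for some }i\le J.\tag{11}$$

### C. Independent Random Measurement Matrices

**Proof of Theorem 2** Let $J\ge0$ be the least integer with $2^J\ge H/R^2$. Since $H\le R^3$, we have $2^J\le2R$. Let $\Lambda$ be a large constant, on which the constants $L$ in this proof do not depend. At level $i=J-h$, set
$$m_i=\lceil\Lambda R\rceil4^h,\qquad g_i=\Lambda^2R\,2^{-h/2}.$$
Take $K=m_0$. Then $\sum_ig_i\le4\Lambda^2R$.

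We also have $K\le8\Lambda H$. If $J=0$, this follows from $R\le2H$. If $J>0$, it follows from $4^J\le(2R)(2H/R^2)$.

*Verification of (10).* At level $J$, we have $\|A^{m_J}x\|\ge(1-4d\tau)^{m_J}\ge e^{-g_J/2}$ for large $\Lambda$.

Lower levels exist only if $R^2<H$. In that case $H/\ell=S/M<\sqrt H$, so $H<\ell^2$. Thus $2^JK$ is at most polylogarithmic in $N$, and Lemma 2 applies with $j=2^{i+1}\le4R2^{-h}$.

Let $z=x^{(i+1)}/\|x^{(i+1)}\|$, the zero case being trivial, and write $m=m_i$. Let $\rho$ be the uniform density on $\|\xi\|_\infty\le\sqrt{j/m}$. Jensen's inequality, (4) and the bound $\log\lambda\ge-L\|\xi\|^2$ give
$$\log\|A^mz\|^2\ge-\log\|\rho\|_\infty+\int\rho\,(2m\log\lambda+\log\omega)\ge-Lj\log(em/j).$$
The last expression is at least $-LR2^{-h}(h+\log\Lambda)$, which exceeds $-g_i$ for large $\Lambda$.

*Verification of (8).* First, $g_i\ge\Lambda^2\sqrt{R/2}\ge L_1\log(eH)$. Next, with $q=S2^{-i}$,
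$$q\ell\le MR^22^h,\qquad S\log(eK/t_i)\le5\Lambda^2MR^2,\qquad Mm_ig_i\ge\Lambda^3MR^22^{3h/2}.$$
So (8) holds for large $\Lambda$.

Since $MR^2\ge S$, the failure probabilities from Lemma 3 sum to at most $e^{-S}$. All the $\Phi_i$ are bounded except with probability at most $2Ke^{-4S\ell}\le e^{-S}$. Outside these events, (11) gives
$$\|\mathcal O_Kx\|\ge t_0\ge e^{-4\Lambda^2R}$$
for every $S$-sparse unit vector $x$. ∎

### D. Identical Random Measurement Matrices

With a single matrix $C$, the vectors $f_l(A)x$ must point in different directions. Monomials suffice for large clusters. For small clusters we use filters that oscillate in the logarithm of the Laplacian.

**Lemma 4.** Let $x$ satisfy the hypotheses of Lemma 2.

(a) For $m\le K$, the bank $f_l(z)=z^l$ has $\gamma(x)\ge(2j)^{-Lm}$.

(b) Let $r,T\ge1$ be integers with $K\ge Le^T(r+T)$. There is a bank of $m=rT$ filters, not depending on $x$ or $j$, whose coefficient vectors have norm at most $e^{5r}$ and for which $\gamma(x)\ge e^{-LjT}$.

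**Proof** (a) By Gram–Schmidt, the Gram determinant equals $\prod_{l<m}\min_p\|p(A)x\|^2$, where the minimum is over monic $p$ of degree $l$. For $l\ge1$, Pólya's inequality [16] says that $\{z\in\mathbb R:|p(z)|\le\delta^l\}$ has length at most $4\delta$.

The preimage of this set under $\lambda$ has measure at most $L\sqrt\delta$, as one sees by integrating first in $\xi_1$. Since $\omega\le2^dj$, its $\omega$-mass is at most $1/2$ when $\delta=c/j^2$. Thus $\|p(A)x\|^2\ge\delta^{2l}/2$, which proves (a).

(b) Put $\theta=e^{-T}/2$ and define
$$u(z)=-\log\Big(\theta+\frac{1-z}\tau\Big),\qquad\phi_l(z)=\cos\frac{\pi l\,u(z)}T\quad(0\le l<m).$$
On the disk $|z|<1+\tau\theta$, the function $u$ is analytic and $|\operatorname{Im}u|<\pi/2$. Hence $|\phi_l|\le e^{5r}$ there.

By Cauchy's estimates, a Taylor polynomial of degree less than $Le^T(r+T)$ approximates $\phi_l$ within $1/(4m)$ on $[0,1]$. Let $f_l$ be half of that polynomial. Since $u$ is real on $[0,1]$, we have $|f_l|\le1$ there. Parseval's identity gives the coefficient bound.

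Next we choose $\rho$. Draw $u$ uniformly from $[0,T]$, draw $v\in\mathbb R^d$ uniformly from the sphere $\|v\|^2=e^{-u}-\theta$, and put $\xi_i=2\arcsin(v_i/2)$. The variable $\|v\|^2$ lies in $[\theta,1]$ and has density at most $e^T$. So $\xi$ has a density $\rho\le e^{LT}$.

Under $\rho$, the variable $u(\lambda(\xi))$ is uniform on $[0,T]$. The functions $\phi_l(\lambda)$ are therefore orthogonal in $L^2(\rho)$, with norms at least $2^{-1/2}$. Write $G_w$ for the Gram matrix of the $f_l(\lambda)$ under a weight $w$. The approximation bound gives $G_\rho\succeq I/25$.

Choose a basis $(\psi_l)$ of their span that is orthonormal for $\rho$ and orthogonal for $\omega\rho$. Pointwise,
$$\sum_l\psi_l^2\le25\sum_lf_l(\lambda)^2\le25m.$$
Jensen's inequality, used as in Szegő's bound for Toeplitz determinants, and (4) now yield
$$\log\frac{\det G_{\omega\rho}}{\det G_\rho}=\sum_l\log\int\psi_l^2\rho\,\omega\ \ge\ \sum_l\int\psi_l^2\rho\log\omega\ \ge\ -LmjT.$$
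Since $G_\omega\succeq G_{\omega\rho}/\|\rho\|_\infty$ and $\gamma(x)^{2m}=\det G_\omega$, the claim follows. ∎

**Proof of Theorem 3(a)** The only properties of $H$ needed here and in Lemmas 1 and 3 are $\max(1,S\ell/M)\le H\le\log N$. By enlarging $H$, we may therefore assume that it exceeds any fixed constant.

Put $K=\lceil e^{2R_*}\rceil$ and $r=\lceil R_*\rceil$, and let $J$ be the least integer with $2^J\ge H$. Since $2^JK=N^{o(1)}$, Lemma 2 applies at every level $i<J$.

Fix an $S$-sparse unit vector $x$. At level $i$, write $j=2^{i+1}$ and $H_i=jq_i\ell/M$. By (9),
$$H_i\le2H,\qquad\sum_iH_i\le4H.$$
With $\Lambda$ a large constant, choose the banks as follows.

- If $j\le R_*$, use Lemma 4(b) with
$$T_i=\Big\lceil\frac{\sqrt{H_i/R_*}+R_*^{2/3}}j\Big\rceil,\qquad m_i=rT_i,\qquad g_i=\Lambda jT_i.$$
- If $j>R_*$ and $i<J$, use Lemma 4(a) with
$$m_i=\Big\lceil\frac{\sqrt{(H\log H)/j}+R_*^{2/3}}{\log H}\Big\rceil,\qquad g_i=\Lambda m_i\log H.$$
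- At level $J$, use $\Phi_J=C$, whose gain is $\|x\|$, and put $g_J=\Lambda R_*$.

For large $H$, we have $T_i\le R_*$ in the first case and $m_i\le R_*$ in the second. So $K$ is large enough for all the banks, and Lemma 4 gives (10).

Since $J\le L\log H$, Cauchy–Schwarz gives
$$\sum_i\sqrt{H_i/R_*}\le\sqrt{4H(J+1)/R_*}\le LR_*.$$
The geometric sums $\sum_{j\le R_*}j$ and $\sum_{j>R_*}\sqrt{(H\log H)/j}$, taken over dyadic $j$, are also at most $LR_*$. So is $J(R_*^{2/3}+\log H)$. Therefore
$$\sum_ig_i\le L\Lambda R_*.\tag{12}$$

At every level $i<J$, our choices give
$$g_i\ge\Lambda R_*^{2/3},\qquad Mm_ig_i\ge\Lambda\Big(\frac{q_i\ell}2+\frac{MR_*^{4/3}}{\log H}\Big).$$
By (12), $S\log(eK/t_i)\le L\Lambda MR_*$. Thus (8) holds for large $\Lambda$ and $H$, and the failure probability in Lemma 3 is at most $e^{-MR_*}$.

At level $J$ the gain equals $1$, so (7) applies with $t=e^{-g_J}$, $g=2g_J$ and $q=S2^{-J}$. Since $q\ell\le M$ and $S\le M/2$, the failure probability is at most
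$$\exp\big(M(LR_*-g_J/2)\big)\le e^{-MR_*}.$$

The banks and the numbers $g_i$ depend on $x$ only through the sequence $(T_i)$, which takes at most $R_*^J$ values. For each sequence and each level $i<J$, apply Lemma 3 with the largest $q_i$ that occurs for that sequence. Including level $J$, the total failure probability is at most $(J+1)R_*^Je^{-MR_*}\le e^{-S}$.

At most $2R_*$ distinct banks occur, each with at most $2R_*^2$ filters. All the resulting maps are therefore bounded except with probability at most $4R_*^3e^{-4S\ell}\le e^{-S}$.

Outside these events, (11) and (12) give $\|\mathcal O_Kx\|\ge e^{-5r-L\Lambda R_*}$ for every $S$-sparse unit vector $x$. ∎

## IV. Case Study: Trading Sensors for Time

First take $M=2S$ and let $\ell\to\infty$, with $S\ge\log N$. A single Gaussian snapshot determines every $S$-sparse state in the absence of noise, but it does so very unstably. With probability tending to one, Gaussian sensors give the following orders.

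| Observations | Order of $\log\kappa$ |
|---|---|
| One snapshot of the diffusion, at any time (Appendix C) | at least $\ell$ |
| Damped scaled unitary system, independent sensors, all times | $\ell^{1/2}$ |
| Diffusion, identical sensors, all times | $(\ell\log\ell)^{1/3}$ |
| Diffusion, independent sensors, all times | $\ell^{1/3}$ |

Leaving the same sensors in place thus reduces the amplification from at least a power of $N/S$ to a subpolynomial quantity. Redrawing them gains a further factor of $(\log\ell)^{1/3}$ in the exponent.

Next, spread a budget of $LS\ell$ independent measurements over $LH$ steps. By Theorems 1 and 2, for large $H$ the amplification is
$$\exp\big(\Theta(H^{1/3}+H/\ell)\big).$$
The cube root governs the cost down to $M\approx S/\sqrt\ell$ sensors per step, and the term $S/M$ governs it below that. The slow initial growth agrees qualitatively with the experiments in [1], although our constants give no information at their size $N=100$.

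## Appendix

### A. Proof of Theorem 1

**Lemma 5.** Let $P$ and $Q$ be matrices with $N'$ columns, where $P$ has $D$ rows and $Q$ may have infinitely many. Suppose $\|P\|_F^2\le\Gamma^2N'$ and $\|Q\|_F^2\le\epsilon^2N'$, with $0<\epsilon\le\Gamma$.

(a) If $2D\le N'$, then some unit vector $z$ supported on $2D$ consecutive coordinates satisfies $Pz=0$ and $\|Qz\|\le2\epsilon$.

(b) If an integer $s\ge1$ satisfies $s\log(N'/(16s))>2D\log(3\Gamma/\epsilon)$, then some $2s$-sparse unit vector $z$ satisfies $\|Pz\|\le6\epsilon$ and $\|Qz\|\le6\epsilon$.

**Proof** (a) There are at least $N'/(4D)$ disjoint blocks of $2D$ consecutive coordinates. On one of them, $Q$ has squared Frobenius norm at most $4D\epsilon^2$. The kernel of $P$ on that block has dimension at least $D$. Some member of an orthonormal basis of this kernel has the required property.

(b) Take $s$ disjoint blocks of size $b=\lfloor N'/s\rfloor\ge N'/(2s)$. Consider the $(2b)^s$ vectors with one entry $\pm1$ in each block and zeros elsewhere. By Markov's inequality, at least half of them satisfy both
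$$\|Pz\|\le\sqrt{8s}\,\Gamma\quad\text{and}\quad\|Qz\|\le\sqrt{8s}\,\epsilon.$$
Their images under $P$ are covered by $(3\Gamma/\epsilon)^D$ balls of radius $\sqrt{8s}\,\epsilon$.

At most $2^s(2b)^{s/2}$ vectors agree with a given one on at least half of the blocks. The hypothesis gives
$$\frac{(2b)^s/2}{2^s(2b)^{s/2}}\ge\Big(\frac{N'}{16s}\Big)^{s/2}>\Big(\frac{3\Gamma}\epsilon\Big)^D.$$
So two of the retained vectors differ on more than half of the blocks and have images in the same ball. Their difference has norm at least $\sqrt s$. Normalizing it proves (b). ∎

**Proof of Theorem 1** Number the sites so that $F_1$ is tridiagonal. Put $N'=\lfloor N/2\rfloor$, and let $E$ place a vector of $\mathbb R^{N'}$ on the even-numbered sites. The diagonal entries of $F_1$ are at least $1$, so $\langle F_1Ez,Ez\rangle\ge\|z\|^2$. Jensen's inequality for the spectral measure then gives
$$\|F_1^jEz\|\ge\|z\|.$$
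The $F_i$ commute and are positive semidefinite, so for $k\ge1$,
$$\|A^kF_1^j\|\le\max_{u\ge0}u^je^{-\tau ku}\le\big(j/(\tau k)\big)^j.\tag{13}$$

Let $j\ge2$ and $K=L_0j$, where $L_0$ is a large integer constant. Split $\mathcal O_\infty F_1^jE$ into its first $D=MK$ rows $P$ and the remainder $Q$. By (3) and (13),
$$\|P\|_F^2\le2NK^216^j,$$
$$\|Q\|_F^2\le4N\sum_{k\ge K}k\Big(\frac j{\tau k}\Big)^{2j}\le6NK^2(\tau L_0)^{-2j}\le e^{-2j}N'.$$
Lemma 5 therefore applies with $\epsilon=e^{-j}$ and $\Gamma=e^{Lj}$.

For $j=2$, some column of $\mathcal O_\infty F_1^2E$ has norm at most $L$. The corresponding state is $5$-sparse, so $\kappa_\infty\ge c$. We may thus assume that $R$ is large. Let $c_0$ be a small constant.

Suppose $S/M\ge H^{1/3}$. Take $j=\lfloor c_0S/M\rfloor$, so that $4D+2j\le S$. Lemma 5(a) gives a vector $z$ for which $x=F_1^jEz$ is supported on at most $4D+2j$ sites.

Suppose instead that $S/M<H^{1/3}$. Take $j=\lfloor c_0H^{1/3}\rfloor$ and $s=\lfloor S/(6j)\rfloor$. Since $H\le S^2$, we have $s\ge S/(12j)$. Since $j$ is large, we also have $\log(N'/(16s))\ge\ell$. Hence
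$$s\log\frac{N'}{16s}\ge\frac{MH}{12j}>LMj^2\ge2D\log\frac{3\Gamma}\epsilon.$$
Lemma 5(b) gives a vector $z$ for which $x=F_1^jEz$ has at most $2s(2j+1)\le S$ nonzero entries.

In both cases $\|x\|\ge1$, $\|\mathcal O_\infty x\|\le12e^{-j}$ and $j\ge cR$. ∎

### B. Proof of Theorem 3(b)

We start with one finite difference of high order and cancel its output using differences of successively lower orders.

The statement is vacuous for bounded $H$. We may therefore fix a small constant $c_0$ and then assume that $H$ is large. The constants $L$ in the construction do not depend on $c_0$. Put
$$J=\lfloor\tfrac14\log_2H\rfloor,\qquad g=c_0R_*/J,\qquad\eta=e^{-gJ},\qquad K=\lceil e^{R_*}\rceil,$$
and let $j_i=2^{J+1-i}$ for $0\le i\le J$. Then $2\le j_i\le g$. Let $B=F_1/4$, whose symbol is
$$\chi(\xi)=\sin^2(\xi_1/2)\le(1-\lambda(\xi))/(4\tau).$$

There are at least $N/(LK)^d$ sites whose mutual distances exceed $4K$ and whose distances from the boundary exceed $2K$. Because $H\le\ell/2$, we can form $S$ disjoint *pools* of these sites, each of size $\lceil e^{\ell/2}\rceil$. For such a site $p$, with coordinate vector $e_p$, define
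$$w_{i,p}=e^{-gi}\sqrt M\,\mathcal O_KB^{j_i}e_p.$$

Distinct sites involve disjoint columns of $C$, so their vectors are independent. After ordering coordinates by sensor, $w_{i,p}$ is a centered Gaussian vector with covariance $I_M\otimes\Sigma_i$, where
$$\Sigma_i=e^{-2gi}\int\chi^{2j_i}\,v(\lambda)v(\lambda)^T,\qquad v(z)=(1,z,\dots,z^{K-1})^T.$$
Define
$$Q_i=\eta^2I+\Sigma_i+\dots+\Sigma_J,\qquad|y|_i^2=y^T(I_M\otimes Q_i)^{-1}y.$$
Since $\chi\le1$ and $\|v(\lambda)\|^2\le1/(1-\lambda)$, we have
$$\Sigma_i\preceq e^{2g}\Sigma_{i+1}\quad(i<J),\qquad Q_J\preceq L\eta^2I.\tag{14}$$

**Lemma 6.** For $i<J$, we have $\operatorname{tr}(\Sigma_iQ_i^{-1})\le LR_*g/j_i$.

**Proof** For $h\ge0$, let $\Sigma_{i,h}$ be the contribution to $\Sigma_i$ from the shell $2^{-h-1}<1-\lambda\le2^{-h}$. On the disk with center $1-2^{-h}$ and radius $\frac34\,2^{-h}$, we have $\|v(z)\|^2\le2^{h+2}$. The values of $\lambda$ on the shell lie within two thirds of this radius.

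By Taylor expansion, the corresponding vectors $v(\lambda)$ are within $\eta$ of a subspace of dimension $D_h\le L(R_*+h)$. For every $i'$, the eigenvalues of $\Sigma_{i',h}$ after the largest $D_h$ therefore sum to at most $\eta^2$. For $i'\in\{i,i+1\}$ we have $Q_i\succeq\Sigma_{i',h}+\eta^2I$, and so
$$\operatorname{tr}(\Sigma_{i',h}Q_i^{-1})\le D_h+1\le L(R_*+h).$$

We also have
$$\Sigma_{i,h}\preceq e^{2g}\big(2^{-h}/(4\tau)\big)^{j_i}\Sigma_{i+1,h}.$$
The scalar factor is at most $2^{h_0-h}$ for $h\ge h_0:=\lceil Lg/j_i\rceil$. Use the trace bound with $i'=i$ for $h<h_0$ and with $i'=i+1$ for $h\ge h_0$. Summing gives $Lh_0(R_*+h_0)\le LR_*g/j_i$. ∎

**Lemma 7.** Fix $i<J$ and a vector $y$. Using $s_i\le LMR_*g^2/(j_i\ell)$ pools, one can select one site $p$ from each and subtract multiples of the selected $w_{i,p}$ from $y$, so that the result $y'$ satisfies
$$\mathbf E|y'|_{i+1}^2\le4|y|_i^2.$$

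**Proof** Choose coordinates in which $I_M\otimes Q_{i+1}$ is the identity and $I_M\otimes\Sigma_i=\operatorname{diag}(\sigma_l^2)$. Then $|y|_i^2=\sum_ly_l^2/(1+\sigma_l^2)$, and $\sigma_l\le e^g$ by (14). Lemma 6 gives
$$\sum_l\min(1,\sigma_l^2)\le D:=LMR_*g/j_i.$$
Note that $D\ge M\ge\ell$.

For any vector $y$, write $y^+=(y_l/\sigma_l)_{\sigma_l>1}$ and $y^-=(y_l)_{\sigma_l\le1}$. Then
$$\|y^+\|^2+\|y^-\|^2\le2|y|_i^2,\qquad|y|_{i+1}^2\le e^{2g}\|y^+\|^2+\|y^-\|^2.\tag{15}$$
For $w=w_{i,p}$, the part $w^+$ is standard Gaussian in dimension at most $D$. It is independent of $w^-$, and $\mathbf E\|w^-\|^2\le D$.

Let $Z$ be the maximum of $\lceil e^{\ell/2}\rceil$ independent standard normal variables. Then $\mathbf EZ\ge c\sqrt\ell$ and $\mathbf EZ^2\le L\ell$. Put
$$\nu=\frac{\mathbf EZ}{\mathbf EZ^2+D},\qquad\delta=\nu\,\mathbf EZ\ge\frac{c\ell}D.$$

In one step, choose from an unused pool the vector $w$ that maximizes $\langle w^+,y^+\rangle$, and replace $y$ by $y-\nu\|y^+\|w\,$. If $y^+=0$, nothing changes. Otherwise the component of $w^+$ along $y^+$ has the law of $Z$, while the other components of $w^+$ and all of $w^-$ are unaffected by the selection. Conditionally on the previous steps,
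$$\mathbf E\|y_{\rm new}^+\|^2\le\big(1-2\nu\,\mathbf EZ+\nu^2(\mathbf EZ^2+D)\big)\|y^+\|^2=(1-\delta)\|y^+\|^2,$$
$$\mathbf E\|y_{\rm new}^-\|^2\le\|y^-\|^2+\nu^2D\|y^+\|^2\le\|y^-\|^2+\delta\|y^+\|^2.$$

Thus $\mathbf E(\|y^+\|^2+\|y^-\|^2)$ never increases. After $s_i=\lceil2g/\delta\rceil$ steps, $\mathbf E\|y^+\|^2$ is at most $e^{-2g}$ times its initial value. The lemma follows from (15). ∎

**Proof of Theorem 3(b)** Start with $y=w_{0,p_0}$ for a site $p_0$ in the first pool. Apply Lemma 7 for $i=0,\dots,J-1$, always with unused pools.

The final vector is $\sqrt M\mathcal O_Kx$, where $x$ is a combination of disjointly supported vectors $B^{j_i}e_p$. Both the number of nonzero entries of $x$ and the number of pools required are at most
$$3j_0+\sum_{i<J}3j_is_i\le\frac{LJMR_*g^2}\ell=\frac{Lc_0^2MR_*^3}{J\ell}\le Lc_0^2S.$$
This is at most $S$ for small $c_0$.

The term $B^{j_0}e_{p_0}$ has $\ell_1$ norm $1$ and at most $3j_0$ nonzero entries, so $\|x\|^2\ge1/(3j_0)$.

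By Lemma 6, $\mathbf E|w_{0,p_0}|_0^2\le LMR_*^2$. Lemma 7 and (14) then give
$$\mathbf E\|\mathcal O_Kx\|^2\le L\,4^JR_*^2\,\eta^2.$$
Since $4^J\le\sqrt H$, Markov's inequality shows that $\|\mathcal O_Kx\|^2\le L\sqrt HR_*^2\,\eta$ except with probability $\eta$.

It remains to control the times $k\ge K$. Write $x=B^2z$ by lowering each power of $B$ by two, so that $z$ is $S$-sparse. Hölder's inequality gives
$$\int\chi^{2j}\ge\int\chi^{2j-4}\int\chi^4\ge\frac1{16}\int\chi^{2j-4},$$
and hence $\|z\|\le4\|x\|$. By (13), $\|A^kB^2\|\le L/k^2$.

For each $k\ge K$, apply Lemma 1 with $u=\sqrt k$ to $A^kB^2/\|A^kB^2\|$. That lemma is uniform over sparse vectors, so it covers the random vector $z$. Except with probability $\sum_{k\ge K}e^{-kS\ell}\le\eta$,
$$\sum_{k\ge K}\|CA^kx\|^2\le LH\|x\|^2\sum_{k\ge K}k^{-3}\le LHK^{-2}\|x\|^2.$$

Recall that $\eta=e^{-c_0R_*}$. With probability at least $1-2\eta$, we conclude that
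$$\frac{\|\mathcal O_\infty x\|^2}{\|x\|^2}\le LH^2e^{-c_0R_*}\le e^{-c_0R_*/2}.\qquad∎$$

### C. Proof of Theorem 4 and the Snapshot Bound

For the upper bound, repeat Section III-C with $R=S/M+\sqrt H$. Now $J=0$, so only $\|A\|\le1$ and $\|A^mx\|=|a|^m\|x\|$ are used. No grid is needed: in Lemma 3, take $q=S$ and bound the number of supports by $e^{S\ell}$.

For the lower bound, (3) gives $\|\mathcal O_\infty\|_F^2\le LN$, so $\kappa_\infty\ge c$. We may therefore assume that $S/M+\sqrt H$ is large. Let $P=\mathcal O_K$, and let $Q$ consist of the remaining rows of $\mathcal O_\infty$. For large $K$, Lemma 5 applies with
$$N'=N,\qquad D=MK,\qquad\Gamma=2K,\qquad\epsilon=e^{-cK}.$$
If $S/M\ge\sqrt H$, use part (a) with $K=\lfloor S/(2M)\rfloor$. Otherwise use part (b) with $s=\lfloor S/50\rfloor$ and $K=\lfloor c_0\sqrt H\rfloor$. Its hypothesis holds for small $c_0$, because $s\log(N/(16s))\ge cMH>LMK^2$. In both cases $\kappa_\infty\ge e^{cK}/12$. ∎

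For the first row of the table in Section IV, take $P=CA^k$ and $Q=0$, where $\|C\|_F^2\le2N$. For large $H$, Lemma 5(b) applies with $D=M$, $\Gamma=2$, $s=\lfloor S/50\rfloor$ and $\epsilon=e^{-c_0H}$. A single snapshot therefore has noise amplification at least $e^{c_0H}/6$.

## References

[1] B. M. Sanandaji, M. B. Wakin and T. L. Vincent, "Technical report: Observability with random observations," arXiv:1211.4077.

[2] M. B. Wakin, B. M. Sanandaji and T. L. Vincent, "On the observability of linear systems from random, compressive measurements," *Proc. IEEE CDC*, 2010.

[3] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.* 28, 2008.

[4] W. Dai and S. Yüksel, "Technical report: Observability of a linear system under sparsity constraints," arXiv:1204.3097.

[5] G. Joseph and C. R. Murthy, "Measurement bounds for observability of linear dynamical systems under sparsity constraints," *IEEE Trans. Signal Process.* 67, 2019.

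[6] L. Huang, D. Li, S. Tang and Q. Yao, "Random space-time sampling and reconstruction of sparse bandlimited graph diffusion field," arXiv:2410.18005.

[7] Y. Lai, L. Chai and J. Xu, "On random sampling of diffused graph signals with sparse inputs on vertex domain," arXiv:2412.20041.

[8] A. Aldroubi, K. Gröchenig, L. Huang, P. Jaming, I. Krishtal and J. L. Romero, "Sampling the flow of a bandlimited function," arXiv:2004.14032.

[9] K. Do Ba, P. Indyk, E. Price and D. P. Woodruff, "Lower bounds for sparse recovery," arXiv:1106.0365.

[10] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.* 218, 2008.

[11] R. Venkataramanan, T. Sarkar and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inform. Theory* 60, 2014.

[12] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.* 38, 2017.

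[13] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[14] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.* 5, 1994.

[15] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.* 7, 1973.

[16] G. Pólya, "Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete," *Sitzungsber. Preuss. Akad. Wiss.*, 1928.
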